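# On Loading Multi-layered Threshold Circuits with Two Examples per Hidden Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many examples per hidden node it takes to make the training of a layered threshold circuit hard. With $m$ examples and $k$ nodes in the first hidden layer, training is trivial for $m\le k+1$, and DasGupta and Hammer proved it hard to approximate for $k^{3.5}\le m\le k^4$. We show that the answer is *two*, for every input dimension $n\ge2$ and any number of hidden layers.

First, we show that for every $\delta>0$ an *optimum* solution can be found in polynomial time if $m\le(2-\delta)k$, with no assumption on the position of the examples. For $m\le 2k$ there is an approximation scheme. The reason is geometric: if $k\ge m/2+O(m\log\log m/\log m)$, then a training set can be loaded if and only if its restriction to every *line* can be loaded.

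Next, we show that for $m\le(2+\delta)k$ it is NP-hard to approximate the success ratio within relative error $c\delta$, where $c>0$ is an absolute constant. The dependence on $\delta$ is optimal. Exact loading is NP-hard already for $m\le 2k+k^\varepsilon$.

## 1 Introduction

Small feedforward circuits are hard to train, whereas a circuit with one hidden node for each example can simply store its training set. Since the size of a circuit is usually chosen after the amount of data is known, one would like to know where the first behavior turns into the second. In this paper we locate this point for threshold circuits.

In the *loading problem* we are given an architecture and $m$ labeled examples in $\mathbb{R}^n$, and we look for weights which classify all examples, or as many as possible, correctly. Let $k$ be the number of nodes in the first hidden layer.

Blum and Rivest [6] show that loading is NP-hard for $k=2$ and varying $n$. Bartlett and Ben-David [3] and Khot and Saket [15] prove inapproximability for constant $k$, and Kuhlmann [16] proves hardness of exact loading for growing $k$ and general output nodes. Two inputs suffice for NP-hardness in the related problems of separating points by lines [18] and of training circuits with a linear output [11]. The exact algorithm of [14] is polynomial for fixed $n$ and $k$. On the other side, $m-1$ hidden nodes load any $m$ distinct points, and collinear points may require this many [13, 21]. Baum [4] reduces the number to $\lceil m/n\rceil$ for points in general position. DasGupta and Hammer [9] propose to study loading when $m$ and $k$ are *correlated*. They contrast the trivial case $m\le k$ with the range $k^{3.5}\le m\le k^4$, where they prove that relative error $c/k^3$ is NP-hard to achieve. To our knowledge, the ratio $m/k$ at which hardness begins has not been asked for.

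We show that this ratio is $2$. The main part of the work is the algorithm. Beyond $m=k+1$ some training sets cannot be loaded, and Baum's construction fails because the line through two examples may contain many others. We prove that nevertheless, up to $m=(2-o(1))k$, there is only one obstruction apart from contradictory examples: a line along which the label changes more than $k$ times. We then give a reduction whose gap is proportional to $m-2k$. Neither result depends on the depth of the circuit or on the dimension $n\ge2$.

## 2 The Basic Model and Notations

Let $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. A *node* computes $H(\boldsymbol a\cdot\boldsymbol x+b)$ from its inputs $\boldsymbol x$. A *layered circuit* has $n$ inputs, one or more hidden layers, and one output node, and each layer reads only the preceding one. Throughout, $k$ is the size of the first hidden layer.

An instance of the loading problem consists of an explicitly given architecture and a multiset $P$ of $m$ examples in $\mathbb{Q}^n\times\{0,1\}$. Examples with label $1$ are *positive* and the others are *negative*. Let $\mathrm{opt}$ be the least possible number of misclassified examples. As in [9], we use two objective functions.

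**Success ratio:** the fraction of the examples which are classified correctly. If a solution misclassifies $e$ examples, its *relative error* is $(e-\mathrm{opt})/(m-\mathrm{opt})$.

**Failure ratio:** the quotient $e/\mathrm{opt}$, provided $\mathrm{opt}>0$.

**Definition 1.** *A* labeled set *$Q$ is a finite set of distinct points, each positive or negative. List the points of $Q$ on a line $L$ in their order. A* change *is a pair of consecutive points with different labels, and a* run *is a maximal block of consecutive points with the same label. Let $\mathrm{alt}(Q)$ be the largest number of changes on any line. Let $\mathrm{width}(Q)$ be the least $k$ for which some function*
$$f(\boldsymbol x)=c_0+\sum_{j=1}^k c_jH(\boldsymbol a_j\cdot\boldsymbol x+b_j)$$
*is positive on the positive points and negative on the negative points. We say that such an $f$* represents *$Q$.*

Every layered architecture with $k\ge\mathrm{width}(Q)$ loads $Q$: one node of the second layer computes $H(f)$, and later layers pass this value on. Conversely, a node of the first hidden layer switches at most once along a line, so the output of a layered circuit switches at most $k$ times. In particular, $\mathrm{alt}(Q)\le\mathrm{width}(Q)$.

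## 3 Loading with Fewer than Two Examples per Hidden Node

Our aim is to show that the lower bound $\mathrm{alt}(Q)$ is exact once it is slightly larger than half the number of points. We use Beck's theorem, with the constant of Payne and Wood.

**Theorem 1.** [5, 19] *A set of $r$ points in the plane, at most $l$ of which are collinear, spans at least $r(r-l)/98$ distinct lines.*

The following is our main geometric result.

**Theorem 2.** *There is a nondecreasing integer function $g(m)=O(m\log\log m/\log m)$ such that every labeled set $Q\subset\mathbb{R}^n$ of at most $m$ points satisfies*
$$\mathrm{alt}(Q)\le\mathrm{width}(Q)\le\max\{\mathrm{alt}(Q),\;m/2+g(m)\}.$$
*For rational points, a representation within this bound can be computed in deterministic polynomial time.*

The term $m/2$ is necessary, as the alternately labeled convex polygon shows [4]. There is no error term on $\mathrm{alt}(Q)$, and this is what will make exact optimization possible.

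### 3.1 Deleting Two Points with Two Nodes

Let $C=C(m)$ be the largest integer with $C^{6C}\le m$, and put $s=m/C$. Thus $C=\Theta(\log m/\log\log m)$. In Lemmas 2–5 we assume that $C\ge11$ and that $Q$ is a planar labeled set of at most $m$ points. The numbers $m$, $C$, and $s$ stay fixed while points are deleted from $Q$.

We start with a variant of the two-node constructions used for memorization in [4, 8, 21].

**Lemma 1.** *Let $Q$ be a planar labeled set, $\ell$ a line, and $F\subset Q\cap\ell$. Assume that* **(a)** *$\ell$ has at most one change, or* **(b)** *$F$ is contained in one run on $\ell$. Then $\mathrm{width}(Q)\le\mathrm{width}(Q\setminus F)+2$.*

*Proof.* Choose affine coordinates in which $\ell$ is given by $x_2=0$. In case (a), choose $t$ inside the change, or beyond all points on $\ell$ if there is no change, and put
$$G=H(\Lambda x_2+x_1-t)-H(\Lambda x_2-x_1+t).$$
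In case (b), choose $t<t'$ just before and just after the run, and put
$$G=H(\Lambda x_2+x_1-t)-H(\Lambda x_2+x_1-t').$$
For large $\Lambda$, the function $G$ vanishes on $Q\setminus\ell$ and is nonzero on $F$. After replacing $G$ by $-G$ if necessary, it has the correct sign at every point of $Q$ at which it is nonzero. Hence, if $f$ represents $Q\setminus F$, then $f+(1+\max_Q|f|)\,G$ represents $Q$. □

We say that such a deletion *costs* two nodes. By (b), a single point can always be deleted at this cost. Each deletion increases $\max|f|$ by at most a factor of two plus one, so the weights keep polynomial length.

To reach $m/2$, most deletions have to remove two points with the same label. The line through two such points may be blocked by other points. However, there will be almost quadratically many candidate lines and only $m$ blocking points, so deleting a few points should clear many lines. The next lemma makes this precise by the alteration method [1]. Call a line *light* if it contains at most $C+1$ points of the current set $Q$.

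**Lemma 2.** *Let $\mathcal L$ be a set of at least $m^2/C^4$ light lines, on each of which two points of $Q$ are designated as its* ends. *One can find in polynomial time a nonempty $\mathcal M\subset\mathcal L$ and a set $Z\subset Q$ with the following properties:*

**(i)** *No two lines of $\mathcal M$ have a common end.*

**(ii)** *Every point of $Q$ on a line $\ell\in\mathcal M$ is an end of $\ell$ or belongs to $Z$.*

**(iii)** *$|Z|\le|\mathcal M|/C$.*

*Proof.* For $\ell\in\mathcal L$, take the points of $Q\cap\ell$ other than its ends, and add private dummy elements to obtain a set $I_\ell$ of size exactly $C$. Two lines *conflict* if they have a common end. Conflicting lines meet nowhere else, so their sets $I_\ell$ are disjoint. Each line conflicts with fewer than $2m$ others.

Choose a rational $p$ with $O(\log m)$ bits such that $1/(8m)\le p^C\le1/(4m)$. Then $p\le C^{-6}$. Select each point and each dummy independently with probability $p$. Let $Z$ be the set of selected points, and call $\ell$ *free* if all of $I_\ell$ is selected. Let $X$ be the number of free lines and $Y$ the number of conflicting pairs of free lines. Then
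$$\mathbb E(X-Y)\ge|\mathcal L|\,p^C(1-mp^C)\ge\frac{3m}{32C^4}>\frac m{C^5}\ge\mathbb E(C|Z|).$$
The quantity $X-Y-C|Z|$ is a polynomial in the selection indicators with polynomially many terms. The method of conditional expectations therefore finds a selection for which it is positive. Remove one line from each conflicting pair of free lines, and let $\mathcal M$ consist of the remaining free lines. □

Theorem 1 supplies candidate lines when the points are spread out. When many points are collinear we use the following instead.

**Lemma 3.** *Let $L$ be a line and $T\subset Q\cap L$ with $|T|\ge2s$. Every $q\in Q\setminus L$ is joined to $T$ by at least $s$ light lines. If $R\subset Q\setminus L$ and $|R|\ge s/C$, then at least $m^2/C^4$ light lines join $R$ to $T$.*

*Proof.* The $|T|$ lines from $q$ to $T$ meet only in $q$, so at most $m/C=s$ of them are not light. A light line through a point of $T$ contains at most $C$ points of $R$. Hence the number of light lines joining $R$ to $T$ is at least $|R|s/C\ge m^2/C^4$. □

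### 3.2 The Number of Hidden Nodes

**A Bound with an Additive Error** We first delete the positive points in pairs.

**Lemma 4.** *If $Q$ has $r$ positive points, then $\mathrm{width}(Q)\le\max\{\mathrm{alt}(Q),r\}+402s$.*

*Proof.* Put $a=\mathrm{alt}(Q)$. We delete points until no positive point is left, at which stage the width is $0$.

A *round* starts from a family $\mathcal L$ as in Lemma 2 all of whose ends are positive. It computes $\mathcal M$ and $Z$ and deletes the negative points of $Z$ one by one. The lines of $\mathcal M$ now contain only positive points, and the round deletes their pairs of ends one after another by Lemma 1(a).

At most one round will be interrupted. The numbers $|\mathcal M|$ sum to at most $m/2$ over the completed rounds, and $|\mathcal M|\le m/2$ in the interrupted one. By (iii), all deletions of negative points together cost at most $2s$. It remains to count the cost of the positive points.

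*First phase.* Let $r'$ be the current number of positive points. We perform rounds as long as $r'\ge400s$ and every line contains fewer than $r'/2$ positive points. This condition is tested after each deleted pair, and the phase stops as soon as it fails.

While the condition holds, the positive points span at least $r'^2/196$ lines by Theorem 1. Each point lies on at most $r'$ of these lines, so at most $mr'/C\le r'^2/400$ of them are not light. This leaves at least $r'^2/400\ge m^2/C^4$ light lines, and a round can be started.

The pairs deleted in this phase cost $r-r'$. If the phase ends with $r'<400s$, we delete the remaining positive points one by one, and the total cost is at most $r+402s$.

Otherwise some line $L$ contains at least $r'/2$ positive points. Fix this value of $r'$, and let $\rho$ be the current number of positive runs on $L$. If no round was started, then $2\rho\le a+2$. If a round was started, then $L$ contained fewer than $(r'+2)/2$ positive points before the last pair was deleted, so $2\rho<r'+2$. In both cases
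$$(r-r')+2\rho\le\max\{a,r\}+2.\tag{1}$$

*Second phase.* Let $R$ be the set of positive points outside $L$, and let $h=|R|$. List the positive points on $L$ run by run, beginning with the runs of size one. Let $T$ consist of the first $h$ points of this list. As long as $|R|=|T|\ge2s$, Lemma 3 lets us perform rounds in which each line has one end in $R$ and one in $T$. Afterwards we delete what is left of $R\cup T$ one by one. The positive points deleted in this phase cost at most $2h+4s$.

*Third phase.* Suppose that $\rho'$ of the $\rho$ positive runs still have points. We delete them at cost $2\rho'$ by Lemma 1(b). If $T$ consisted of runs of size one only, then $\rho'=\rho-h$. Otherwise all but at most one of the $\rho'$ runs still have at least two points, so $2\rho'\le r'-2h+1$. Hence $2h+2\rho'\le\max\{2\rho,r'+1\}$. By (1), the total cost is at most $\max\{a,r\}+2+6s$. □

**Removing the Error on a Line with Many Changes** If only $\mathrm{alt}(Q)$ nodes are available, each of them is needed for one change on a single line. We can then no longer spend nodes on blocking points alone. Instead, every deletion will also remove two changes from this line.

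**Lemma 5.** *If $\mathrm{alt}(Q)\ge m/2+4s$, then $\mathrm{width}(Q)=\mathrm{alt}(Q)$.*

*Proof.* Let $L$, given by $x_2=0$, have $a=\mathrm{alt}(Q)$ changes and $l$ points. At least $2(a+1)-l$ of its $a+1$ runs have size one. At least $2a-l$ of these are *inner* runs, i.e. neither the first nor the last. Among the points forming inner runs of size one, let $T$ be the set of those with the more frequent label. Then $|T|\ge a-l/2$.

Call a point outside $L$ *regular* if it is positive with $x_2>0$ or negative with $x_2<0$, and *irregular* otherwise. Let $R$ be the set of irregular points. Reversing the sign of $x_2$ if necessary, we have $|R|\le(m-l)/2$. Hence the *surplus* $|T|-|R|$ is at least $a-m/2\ge4s$.

A *move* deletes a point $t\in T$ together with a point $q\notin L$. It is allowed if the points other than $t$ on the line $tq$ are all regular or all irregular. Such a line has at most one change, so a move costs two nodes. It removes exactly two changes from $L$, and the other points of $T$ remain inner runs of size one. Observe the following:

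$(*)$ If the surplus is positive, any given regular point $q$ can be deleted by a move.

Indeed, the $|T|$ lines from $q$ to $T$ meet only in $q$, so one of them avoids $R$.

Deleting a regular point lowers the surplus by one, while deleting an irregular point preserves it. We now empty $R$ while deleting at most $2s$ regular points. The surplus therefore stays at least $2s$, and both $(*)$ and Lemma 3 remain applicable throughout.

As long as $|R|\ge s/C$, apply Lemma 2 to the light lines joining $R$ to $T$, with one end in each set. Delete the regular points of $Z$ by $(*)$. This uses at most $|Z|$ points of $T$. Hence at least $|\mathcal M|-|Z|\ge\max\{1,(C-1)|Z|\}$ lines of $\mathcal M$ keep both ends. These lines contain no regular point, so we can delete their ends by moves. In this way each deleted regular point is charged to at least $C-1$ irregular ones, and at most $m/(2(C-1))\le s$ regular points are deleted in total.

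Once $|R|<s/C$, treat the remaining points $q\in R$ one at a time. Choose a light line $tq$ with $t\in T$ and delete its fewer than $C$ regular points by $(*)$. None of these moves uses $t$, since the line to $t$ contains the irregular point $q$. Then delete $t$ and $q$ by a move. At most $s$ further regular points are deleted here.

In the remaining set, all points outside $L$ are regular. Let $a'$ be the number of changes left on $L$. The moves have cost exactly $a-a'$ nodes, so it suffices to represent the remaining set with $a'$ nodes.

Number the runs on $L$ by $0,\dots,a'$ from left to right, and choose $t_j$ between the runs $j-1$ and $j$. At least two points of $T$ are left, so $a'\ge4$ and some inner run $i$ is positive. Put $c_i=3$, and for $j\ne i$ put $c_j=\pm1$ according to the label of run $j$. Define
$$f=c_0+\sum_{j=1}^{i}(c_j-c_{j-1})H(x_1-t_j+\Lambda x_2)+\sum_{j=i+1}^{a'}(c_j-c_{j-1})H(x_1-t_j-\Lambda x_2).$$
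On run $j$ we have $f=c_j$. For large $\Lambda$, we have $f=3$ at the points above $L$ and $f=c_0+c_{a'}-3<0$ at the points below $L$. Thus $f$ represents the remaining set. □

*Proof of Theorem 2.* We first reduce to the plane. For $\boldsymbol x\in\mathbb{R}^n$ write $\boldsymbol x(\tau)=\sum_ix_i\tau^i$, and consider the linear map $\boldsymbol x\mapsto(\boldsymbol x(\tau),\boldsymbol x(\tau'))$. If $\boldsymbol y\neq0$, then $\boldsymbol y(\tau)$ is a nonzero polynomial. If $\boldsymbol y$ and $\boldsymbol z$ are linearly independent, then so is $\boldsymbol y(\tau)\boldsymbol z(\tau')-\boldsymbol y(\tau')\boldsymbol z(\tau)$. Apply this to the differences of points of $Q$. Searching an integer grid of side $O(nm^3)$ gives $\tau,\tau'$ for which the map is injective on $Q$ and creates no new collinear triple. The image has the same value of $\mathrm{alt}$, and a representation of the image yields one of $Q$.

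By symmetry, assume that at most $m/2$ points are positive. If $C\ge11$, use Lemma 5 when $\mathrm{alt}(Q)\ge m/2+4s$ and Lemma 4 otherwise. This gives
$$\mathrm{width}(Q)\le\max\{\mathrm{alt}(Q),\,m/2+406s\}.$$
If $C<11$, the same bound follows by deleting the positive points one by one. We can therefore take $g(m)=\max_{1\le i\le m}\lceil406\,i/C(i)\rceil$. All steps run in polynomial time. □

### 3.3 Application to the Success Ratio and the Failure Ratio

Now let $P$ be an arbitrary training set, possibly with repeated or contradictory examples. For a line $L$, consider all labelings of the points occurring in $P$ which have at most $k$ changes on $L$. Let $e_L$ be the least number of examples of $P$ misclassified by such a labeling. A best labeling is found by dynamic programming along $L$ and by a majority vote at each other point.

**Theorem 3.** *If $k\ge m/2+g(m)$, then $\mathrm{opt}=\max_Le_L$ for every layered architecture, and optimum weights can be computed in polynomial time. In particular, $P$ can be loaded if and only if its restriction to every line can be loaded.*

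*Proof.* The output of the circuit switches at most $k$ times along any line, so $\mathrm{opt}\ge e_L$ for all $L$.

Conversely, at most one line contains $k+2$ or more distinct points of $P$, since two such lines would contain at least $2k+3>m$ points. Let $L$ be this line, or any line if there is none. A labeling attaining $e_L$ has at most $k$ changes on every line. By Theorem 2 we can compute weights which realize it. □

**Corollary 1.** *Let $\delta>0$ be fixed, and let the input dimension and the architecture vary.*

**(a)** *For $m\le(2-\delta)k$, the success ratio and the failure ratio can be optimized exactly in polynomial time.*

**(b)** *For $m\le(2+\delta)k$, the success ratio can be approximated in polynomial time within relative error $2\delta$. In particular, there is a polynomial time approximation scheme for $m\le2k$.*

*Proof.* Instances with bounded $m$ can be solved exactly. Describe a node by the set of examples on which it outputs $1$, and a layer by the family of these sets. There are boundedly many families, and linear programming decides which family can follow which. Hence we can go through the layers by dynamic programming. Assume from now on that $m$ is large in terms of $\delta$.

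In case (a) we have $k\ge m/2+\delta m/4\ge m/2+g(m)$, and Theorem 3 applies.

In case (b), discard $d=\min\{m,\max\{0,m-2k+2g(m)\}\}$ examples and apply Theorem 3 to the rest. The result misclassifies at most $\mathrm{opt}+d$ examples of $P$. We have $m-2k\le\delta m/2$, and a constant output shows that $m-\mathrm{opt}\ge m/2$. The relative error is therefore at most $\delta+4g(m)/m\le2\delta$. □

**Circuits with a Wide Second Hidden Layer** The work above was needed because a single node has to combine the outputs of the first hidden layer. With a wide second layer it suffices to separate the points. We can then split two cells with each line, as is done for points in general position in [7, 12], and the error term becomes logarithmic.

**Theorem 4.** *If the architecture has a second hidden layer with at least $k$ nodes, then the conclusions of Theorem 3 hold whenever $m+\log_2m+6\le2k$.*

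*Proof.* As before, it suffices to load a planar labeled set $Q$ of at most $m$ points with $\mathrm{alt}(Q)\le k$. We add nodes to the first hidden layer one at a time. A *cell* is a maximal subset of $Q$ on which each node added so far is constant. We make the label constant on every cell. Then each cell of the rarer label is recognized by one node of the second layer, and the next layer computes an OR or a NOR.

Let $d$ be the number of points minus the number of cells. For a line $L$, let $d_L$ be $|Q\cap L|$ minus the number of cells meeting $L$. Call a cell *large* if it has at least two points. As long as $d_L<d/2$ for all $L$, add a node as follows.

- If there are several large cells, they do not all lie on one line $L$, since then $d_L=d$. Hence two of them contain segments with different supporting lines. Add a node whose line crosses both segments. This lowers $d$ by at least two.
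- If there is just one large cell, halve it. This lowers $d$ by one and happens at most $\lceil\log_2m\rceil$ times.

Put $\mu=(m+\log_2m)/2\le k-3$. After $j$ steps we have $d\le2(\mu-j)$. Suppose that we stop after $j$ steps because $d_L\ge d/2$. At most $k-j$ changes on $L$ are not yet split by a node. For $j=0$ this holds by assumption. For $j>0$ it holds because $d_L<\mu-j+1$ before the last step.

We let the remaining $k-j\ge3$ nodes cross $L$ in prescribed intervals, among them all unsplit changes. Three of these nodes are
$$H(x_1-t_1+\Lambda x_2),\quad H(x_1-t_2-\Lambda x_2),\quad H(x_1-t_3+\Lambda x_2),$$
where $L$ is $x_2=0$, $t_1<t_2<t_3$, and $\Lambda$ is large. They output $(1,0,1)$ on the points above $L$ and $(0,1,0)$ on the points below $L$. Neither pattern occurs on $L$. Each further node joins a generic point of its interval to the midpoint of two points in a large cell outside $L$, as long as such a cell exists. At most $d-d_L\le\mu-j\le k-j-3$ nodes are needed for this. In the end, every cell is a single point or part of a run on $L$. □

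## 4 Loading with More than Two Examples per Hidden Node

We now show that the constant $2$ cannot be increased. We use the label cover problem with bounded degrees.

**Definition 2 (Label Cover).** *An instance consists of a bipartite graph $(V,W,E)$ without isolated vertices, label sets $B$ and $D$, and a map $\pi_e:B\to D$ for each edge $e$. An assignment gives a label from $B$ to each vertex of $V$ and a label from $D$ to each vertex of $W$. It* satisfies *$e=(v,w)$ if $\pi_e$ maps the label of $v$ to the label of $w$.*

**Theorem 5.** [2, 10, 20] *For instances in which $|B|$, $|D|$, and all degrees are bounded by a suitable constant, it is NP-hard to distinguish the* satisfiable *case, where some assignment satisfies all edges, from the* unsatisfiable *case, where no assignment satisfies more than a quarter of them.*

From this we obtain the following result.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for every $n\ge2$ and $0<\delta\le1$. Given $k$ and $m\le(2+\delta)k$ examples with distinct points in $\mathbb{Q}^n$, it is NP-hard to distinguish between these cases:*

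**(a)** *A circuit with a single hidden layer of $k$ nodes classifies all examples correctly.*

**(b)** *Every layered circuit with $k$ nodes in the first hidden layer misclassifies at least $c\delta m$ examples.*

*Hence approximating the success ratio within relative error smaller than $c\delta$ is NP-hard. Moreover, for every $\varepsilon>0$, exact loading is NP-hard for $m\le2k+k^\varepsilon$.*

As in [18], we pass through a problem of covering points by lines. As in [9, 18], nearby examples with opposite labels force the position of hidden nodes. A line of the cover will cost two nodes, but a circuit need not use its nodes in pairs. We therefore have to exclude approximate *double* covers. Given a multiset of sets, call an element *faulty* if it is not covered exactly twice.

**Lemma 6.** *There is a constant $c_1>0$ such that an instance from Theorem 5 can be transformed in polynomial time into a set $X\subset\mathbb{Q}^2$ of $3K$ points and two further points $A,A'$ with the following properties:*

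**(i)** *No four points of $X$ are collinear, and neither $A$ nor $A'$ belongs to a collinear triple of $X\cup\{A,A'\}$. The line $AA'$ and the lines of the collinear triples are not vertical.*

**(ii)** *In the satisfiable case, $X$ can be partitioned into collinear triples.*

**(iii)** *In the unsatisfiable case, every multiset of collinear triples leaves at least $c_1K$ points of $X$ faulty.*

*Proof.* We construct a set system, replace its sets by triples, and place the triples in the plane.

*The set system.* Similarly to [17], take the ground set $U=V\cup W\cup(E\times D)$ and the sets
$$S_{v,b}=\{v\}\cup\{(e,\pi_e(b)):v\in e\},\qquad S_{w,d}=\{w\}\cup\{(e,d'):w\in e,\ d'\ne d\}.$$
They have bounded size. An assignment satisfying all edges selects a partition of $U$.

Conversely, give the sets nonnegative integer multiplicities $\lambda_{v,b}$ and $\lambda_{w,d}$. Call $e=(v,w)$ *good* if none of $v$, $w$, and the elements $(e,d)$ is faulty. For a good edge,
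$$\sum_b\lambda_{v,b}=\sum_d\lambda_{w,d}=2\qquad\text{and}\qquad\sum_{b:\,\pi_e(b)=d}\lambda_{v,b}=\lambda_{w,d}\quad\text{for all }d.$$
At each vertex which is not faulty, choose a label independently with the probabilities $\lambda/2$. A good edge is satisfied with probability $\sum_d(\lambda_{w,d}/2)^2\ge1/2$. In the unsatisfiable case at most half of the edges can therefore be good. Since the degrees are bounded, $\Omega(|E|)$ elements of $U$ are faulty.

*The triples.* Replace each element of $U$ by three copies, so that all set sizes become divisible by three. For each set $S=\{u_1,\dots,u_{3j}\}$ introduce $6j$ private elements $y_i,z_i$ and the following triples:

- the *spokes* $\{u_i,y_i,z_i\}$ for $1\le i\le3j$;
- the *cross triples* $\{y_1,y_2,y_3\},\dots,\{y_{3j-2},y_{3j-1},y_{3j}\}$ and $\{z_2,z_3,z_4\},\dots,\{z_{3j-1},z_{3j},z_1\}$.

Let $X$ be the set of all copies and private elements. Then $|X|=3K$ with $K=O(|E|)$. From a partition of $U$ we obtain a partition of $X$ by taking the spokes of the selected sets and the cross triples of all other sets.

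Conversely, consider a multiset of triples with $\varphi$ faulty elements. Each private element lies in exactly one spoke and one cross triple. If no private element of $S$ is faulty, then spokes of $S$ meeting the same cross triple have equal multiplicities. Consecutive spokes always meet a common cross triple, so all spokes of $S$ have the same multiplicity. Give this multiplicity to $S$, and give multiplicity $0$ to the at most $\varphi$ other sets. This leaves $O(\varphi)$ elements of $U$ faulty. Hence $\varphi=\Omega(K)$ in the unsatisfiable case.

*The placement.* Put $A$, $A'$, and the copies of the elements of $U$ at distinct integer points of the parabola $x_2=x_1^2$. For each spoke choose a *spoke line* through its point $u_i$ which avoids the other points placed so far. Use distinct integer slopes for these lines.

Now treat the cross triples one at a time. Choose a line $x_2=\tau x_1+\tau^2$ and put the three elements at its intersections with their spoke lines. We require that this line is parallel to no spoke line and that it avoids

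- all points placed so far, and
- every point at which a spoke line meets a different line that is either a spoke line or spanned by two points placed so far.

Each condition excludes at most two values of $\tau$, so a polynomially bounded integer $\tau$ can be found.

By construction, a spoke line contains only the elements of its own spoke. A collinear triple with exactly one new point therefore is the spoke of that point. A collinear triple with at least two new points is the new cross triple. Thus the collinear triples are exactly the spokes and the cross triples. Any two of them share at most one point, so no four points are collinear. □

*Proof of Theorem 6.* It suffices to treat $n=2$, since further coordinates can be set to zero. Take $X$, $A$, and $A'$ from Lemma 6 and an integer $M\ge1$ to be chosen below. Put $k=2K+2M$. The training set consists of the following vertical *chains*:

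**(I)** for each $p\in X$, the examples $(p+(0,i\eta);\ i\bmod2)$ with $i=0,1,2$;

**(II)** for $p=A$ and $p=A'$, the examples $(p+(0,i\eta);\ i\bmod2)$ with $i=0,\dots,2M$.

Here $\eta>0$ is so small that the segments spanned by the chains are disjoint, and that a line meets three of them only if their base points $p$ are collinear. The determinant of a noncollinear triple is a nonzero rational number of polynomial length, so $\eta$ can be chosen with polynomial length. We have $m=9K+4M+2$, and the excess
$$\Delta=m-2k=5K+2$$
does not depend on $M$.

Assume that $X$ is partitioned into $K$ collinear triples. Each triple gives a line through the positive points of its three chains. For each odd $i$, take also the line through $A+(0,i\eta)$ and $A'+(0,i\eta)$. These $K+M$ lines contain all positive points. By (i) and the choice of $\eta$, they contain no negative point. By Lemma 1, a single hidden layer with $k$ nodes loads the training set.

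Conversely, assume that we are in the unsatisfiable case and that some circuit misclassifies $e$ examples. A *link* is a pair of consecutive points in a chain. A node of the first hidden layer *cuts* a link if it takes different values on its two points. Every uncut link contains a misclassified example, so at most $2e$ links are uncut. A node cuts at most one link of each chain, and its line then meets the segment of this chain. Hence every node is of one of three types:

1. It cuts the two chains in **(II)** and no other chain.
2. It cuts exactly the three chains of a collinear triple.
3. It cuts at most two chains, at most one of which is in **(II)**.

Let $k_1,k_2,k_3$ be the numbers of nodes of these types. Give weight $1/3$ to each link in **(I)** and weight $1/2$ to each link in **(II)**. The total weight is $k$, and the cut links have weight at least $k-e$. A node of type 1 or 2 cuts weight $1$, and a node of type 3 cuts weight at most $5/6$. Therefore $k_3\le6e$. The chain at $A$ shows that $k_1+k_3\ge2M-2e$, so $k_2\le2K+2e$.

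The nodes of type 2 define a multiset of collinear triples. Suppose that it covers the point $p\in X$ exactly $\gamma(p)$ times. A link in **(I)** which is not cut by a node of type 2 is either uncut or cut by a node of type 3. Hence
$$\sum_{p\in X}\max\{0,2-\gamma(p)\}\le2e+2k_3\le14e,\qquad\sum_{p\in X}(\gamma(p)-2)=3k_2-6K\le6e.$$
It follows that $\sum_p|\gamma(p)-2|\le34e$. By (iii),
$$e\ge c_1K/34\ge c_1\Delta/238.$$

It remains to choose $M$. For the first statement, let $k$ be the least even integer with $k\ge\Delta/\delta$, and put $M=k/2-K\ge1$. Then $m\le(2+\delta)k\le6\Delta/\delta$, so (b) holds with $c=c_1/1428$. For the last statement, assume $\varepsilon\le1$ and let $k$ be the least even integer with $k\ge\Delta^{\lceil1/\varepsilon\rceil}$. Then $m=2k+\Delta\le2k+k^\varepsilon$. □

By Corollary 1(b), the relative error in Theorem 6 is optimal up to a constant factor. The failure ratio behaves more abruptly. Below the threshold it can be optimized exactly, while above the threshold the trivial factor $m$ cannot be improved by more than a constant.

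**Corollary 2.** *For every fixed $\delta>0$ there is a constant $c'>0$ such that approximating the minimum failure ratio within the factor $c'm$ is NP-hard for $m\le(2+\delta)k$.*

*Proof.* Assume $\delta\le1$ and apply the reduction with $\delta/2$. Add a copy of one example with the opposite label. Since $k\ge2/\delta$, we still have $m\le(2+\delta)k$. Now $\mathrm{opt}=1$ in case (a), and $\mathrm{opt}\ge c\delta(m-1)/2$ in case (b). □

## 5 Conclusion

We have shown that loading a layered threshold circuit becomes hard at two examples per node of the first hidden layer. For every fixed smaller ratio an optimum solution can be computed in polynomial time, and on large instances the optimum error is determined by the contradictory examples and a single line. At ratio $2+\delta$ with $\delta\le1$, the smallest relative error achievable in polynomial time is $\Theta(\delta)$ unless $\mathrm P=\mathrm{NP}$.

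Our results leave the complexity of *exact* loading open in a window around $m=2k$, although the success ratio has an approximation scheme there. The window extends from $2k-O(k\log\log k/\log k)$ to $2k+k^{o(1)}$. For circuits with a wide second hidden layer its lower end is $2k-O(\log k)$. The constants in Theorem 2 are far too large for practical use, and we do not know whether $g(m)$ can be replaced by a constant.
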